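\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\CV}{\mathcal{V}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\wh}{\widehat}
\newcommand{\hV}{\widehat{\mathcal{V}}}
\newcommand{\hk}{\hat{k}}
\newcommand{\Lie}{\mathcal{L}}
\DeclareMathOperator{\ch}{Char}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\ann}{ann}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Quotients of Invariant Distributions]
{Quotients of Invariant Distributions by a Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

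\begin{abstract}
Klotz and Vassiliou expressed the refined derived type of the quotient $\CV/G$
of a bracket generating distribution in terms of $\CV$ and the action of its
symmetry group $G$. We give a short proof, under their constant rank
assumptions, from one congruence for Lie brackets and one dimension count. The
count shows that two of their formulas need a correction term, and an example
shows that this term can be nonzero. The same congruence and the Frobenius
theorem give their test for linearizable quotients. They also give their theorem
that static feedback linearizability passes to control admissible quotients,
which holds on the dense open set where the transverse ranks are locally
constant. Neither Weber structures nor the generalized Goursat normal form enter
the proofs.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
A control system $\CV$ with a symmetry group $G$ may have a static feedback
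linearizable quotient $\CV/G$ without being linearizable itself. Such quotients
are the starting point for the partial linearizations of \cite{DTV18} and the
dynamic linearizations of \cite{CKV24}. One would therefore like to read off the
invariants of $\CV/G$ without constructing it.

The main structural result of Klotz and Vassiliou \cite[Theorem 7]{KV25} does
this for the refined derived type. Their proof lists the possible sources of
Cauchy vectors and subtracts the overlaps, first for the Cauchy bundles and then
for the intersection bundles. We compute instead the dimension of a single
vector space in two ways. This treats both kinds of bundle at once and leaves no
overlaps to track. It also shows that one overlap was missed, so that two
formulas are false when read with the printed definitions. We prove the
corrected formulas without adding to the hypotheses, and we determine exactly
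when the printed ones hold.

Their principal result on control systems \cite[Theorem 10]{KV25} is that
symmetry reduction preserves static feedback linearizability. It is obtained
there through Bryant sub-bundles, Weber structures, relative Goursat bundles and
the generalized Goursat normal form. Here it comes down to the following
comparison. Let $\CB_i=\CV^{(i)}\cap\ker dt$ and let $\Gam$ be the tangent bundle
to the orbits. For a control admissible action, and where ranks are constant,
\[
\begin{aligned}
\CV\ \text{is static feedback linearizable}
 &\iff [\CB_i,\CB_i]\subset\CB_i\ \text{ for all } i,\\
\CV/G\ \text{is static feedback linearizable}
 &\iff [\CB_i,\CB_i]\subset\CB_i+\Gam\ \text{ for all } i.
\end{aligned}
\]
The first condition plainly implies the second. Both equivalences are proved
below, including the construction of the linearizing coordinates.

\subsection{Outline of Paper}
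\begin{itemize}
\item Section \ref{geometry} fixes the notation and the regularity assumptions.
\item Section \ref{quotients} proves the main result, Theorem \ref{main}.
\item Section \ref{tests} constructs Brunovsk\'y coordinates and deduces the test
for linearizable quotients. It also recovers the sufficient condition
\cite[Theorem 8]{KV25}, which needs an extra hypothesis in one case.
\item Section \ref{linearizable} shows that linearizability is inherited by
strongly transverse quotients where ranks are constant, whether or not the group
fixes the independent variable.
\item Section \ref{example} works out a control system for which the correction
to the published formulas is nonzero.
\end{itemize}

\subsection{Relation to Other Work}
Apart from the corrections, the results are those of \cite{KV25}, and our
contribution lies in the proofs. We take from that paper the bundles $\CK_i$, the
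idea that they account for the new Cauchy vectors, and the observation that
$\CB_i+\Gam$ is integrable when $\CB_i$ is. The behaviour of derived systems
under transverse reduction is due to Anderson and Fels \cite{AF05}. The use of
$\CV+\Gam$ in place of the quotient comes from \cite{DTV18}.

Lemma \ref{normal} is the linearization criterion of Jakubczyk and Respondek
\cite{JR80}, in the form given by Gardner and Shadwick \cite{GS92} and Sluis
\cite{Slu92}. As in \cite[Theorem 14]{KV25}, the independent variable is
arbitrary. We prove it so that no work is hidden in a citation, but the method is
not new. It is Brunovsk\'y's selection of chains \cite{Bru70}, performed on
graded pieces as in \cite{Fli93} and on one-forms as in \cite{AMP95}. The
inclusion used in Corollary \ref{sufficient} goes back to Bryant; see
\cite[Lemma 4.1]{PR01}. The first step in Theorem \ref{general} adapts the
classical proof of B\"acklund's theorem on contact transformations; see
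\cite[Chapter 4]{Olv95}.

\section{Distributions and Control Systems}\label{geometry}

All objects are smooth and all statements are local. The \emph{structure tensor}
of a sub-bundle $\CW\subset TM$ is the bundle map
\[
\delta:\Lambda^2\CW\to TM/\CW,\qquad \delta(X,Y)=[X,Y]\bmod\CW .
\]
Its image is $\CW^{(1)}/\CW$, where $\CW^{(1)}=\CW+[\CW,\CW]$. We define
$\ch\CW$ pointwise as $\{X\in\CW:\delta(X,\CW)=0\}$. On the dense open set where
its rank is locally constant, this is the usual \emph{Cauchy bundle}.

Throughout, $\CV$ is a distribution whose derived bundles $\CV^{(0)}=\CV$,
$\CV^{(i+1)}=(\CV^{(i)})^{(1)}$ have constant rank and reach $TM$. The least $k$
with $\CV^{(k)}=TM$ is its \emph{derived length}.

\begin{defn}
The \emph{intersection bundles} of $\CV$ are
$\ch\CV^{(j)}_{j-1}=\CV^{(j-1)}\cap\ch\CV^{(j)}$. Its \emph{refined derived type}
consists of the \emph{type numbers}
\[
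m_i=\rk\CV^{(i)},\qquad \chi^i=\rk\ch\CV^{(i)},\qquad
\chi^j_{j-1}=\rk\ch\CV^{(j)}_{j-1}.
\]
We put $\Delta_i=m_i-m_{i-1}$.
\end{defn}

\subsection{Brunovsk\'y Charts}
\begin{defn}
A \emph{Brunovsk\'y chart} for $\CV$ with \emph{independent variable} $\tau$ is a
coordinate system $(\tau,z^a_s)$, $1\le a\le m_0-1$, $0\le s\le k_a$, in which
\[
\ann\CV=\spn\{dz^a_s-z^a_{s+1}\,d\tau : 0\le s<k_a\}.
\]
The chart is \emph{proper} if all the \emph{chain lengths} $k_a$ are positive.
\end{defn}

A proper chart is a local equivalence with a Brunovsk\'y normal form. In any
Brunovsk\'y chart, let $T=\partial_\tau+\sum_a\sum_{s<k_a}z^a_{s+1}\partial_{z^a_s}$.
Since $[\partial_{z^a_{s+1}},T]=\partial_{z^a_s}$, we have
\begin{equation}\label{flag}
\CV^{(i)}=\spn\{T\}\oplus\CB_i,\qquad
\CB_i=\CV^{(i)}\cap\ker d\tau=\spn\{\partial_{z^a_s}:s\ge k_a-i\}.
\end{equation}
So $\Delta_i$ counts the chains of length at least $i$, and the chart is proper
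exactly when $\Delta_1=m_0-1$.

A \emph{control system} $\dot x=f(t,x,u)$, with $m$ controls and
$\rk\partial f/\partial u=m$, is identified with the distribution
$\CV=\spn\{\partial_t+f^i\partial_{x^i},\partial_{u^1},\dots,\partial_{u^m}\}$.
It satisfies $\Delta_1=m_0-1$. If a Brunovsk\'y chart has $\tau=t$, then
$\CB_0=\spn\{\partial_{u^a}\}$, so by \eqref{flag} the $z^a_s$ with $s<k_a$ depend
only on $(t,x)$. Hence \emph{static feedback linearizability} is the same as the
existence of proper Brunovsk\'y charts with independent variable $t$.

\subsection{Symmetries and Quotients}\label{setting}
Let an $r$-dimensional Lie group $G$ act regularly on $M$ and preserve $\CV$. As
in \cite{KV25}, its infinitesimal generators span an integrable sub-bundle $\Gam$
of rank $r$, the map $\pi:M\to M/G$ is a submersion with $\ker d\pi=\Gam$, and
$\CV/G=d\pi(\CV)$. We call a function $\tau$ \emph{invariant} if $Z\tau=0$, and a
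sub-bundle $\CW$ \emph{invariant} if $[Z,\CW]\subset\CW$, for all generators $Z$.
Each $\CV^{(i)}$ is invariant by the Jacobi identity.

\begin{defn}
The \emph{transverse bundles} are $\Gam_i=\CV^{(i)}\cap\Gam$, and
$r_i=\rk\Gam_i$ are the \emph{transverse ranks}. The action is \emph{strongly
transverse} if $r_1=0$. The \emph{augmented system} is $\hV=\CV+\Gam$, and hats
mark the quantities attached to it.
\end{defn}

\emph{We assume that the $r_i$ are constant.} This is implicit in \cite{KV25},
and it always holds near each point of a dense open set.

The preimage under $d\pi$ of a sub-bundle on $M/G$ is spanned by $\Gam$ and by
lifts of sections. Brackets of $\pi$-related fields are $\pi$-related, so the
structure tensor of the preimage is the pullback of the one on $M/G$. Taking
preimages therefore respects derived bundles, Cauchy bundles and integrability.
Since $\hV$ is the preimage of $\CV/G$, \emph{the type numbers of $\CV/G$ are
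those of $\hV$ minus $r$.}

A \emph{control admissible} group for a control system is, in particular,
strongly transverse with $t$ invariant. Its quotient is a control system with
time $t$ and the same number of controls \cite{DTV18}. No other feature of such
groups is needed.

\section{Type Numbers of Group Quotients}\label{quotients}

\begin{defn}[\cite{KV25}]
Let $\delta_i$ be the structure tensor of $\CV^{(i)}$, and let
$\pi_i:TM\to TM/\ch\CV^{(i)}$ be the projection. Set
\[
\CK_i=\big\{\pi_iX : X\in\CV^{(i)},\ \
\delta_i(X,\CV^{(i)})\subset(\CV^{(i)}+\Gam_{i+1})/\CV^{(i)}\big\},
\]
and
\[
\begin{aligned}
p_i&=\rk(\Gam\cap\ch\CV^{(i)}), &\qquad q_i&=\rk\CK_i,\\
p'_j&=\rk(\Gam_{j-1}\cap\ch\CV^{(j)}), & q'_j&=\rk(\CK_j\cap\pi_j\CV^{(j-1)}).
\end{aligned}
\]
\end{defn}

The symmetry enters only through the following congruence.

\begin{lem}\label{bracket}
Let $\CW$ be an invariant sub-bundle such that $\CW+\Gam$ has constant rank. For
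sections $X,Y$ of $\CW$ and $A,B$ of $\Gam$,
\[
[X+A,\,Y+B]\equiv[X,Y]\pmod{\CW+\Gam}.
\]
\end{lem}

\begin{proof}
The bundle $\Gam$ is integrable. For a generator $Z$ and a function $f$, the
bracket $[fZ,Y]=f[Z,Y]-(Yf)Z$ lies in $\CW+\Gam$.
\end{proof}

\begin{thm}[{cf.\ \cite[Theorem 7]{KV25}}]\label{main}
Let $\CV$ be a bracket generating distribution invariant under $G$, with $m_i$
and $r_i$ constant. For all $i\ge0$ and $j\ge1$, we have
$\hV^{(i)}=\CV^{(i)}\oplus\Lambda_i$, where $\Lambda_i$ is any complement of
$\Gam_i$ in $\Gam$, and
\begin{equation}\label{types}
\begin{aligned}
\wh m_i&=m_i+r-r_i,\\
\wh\chi^{\,i}&=\chi^i+r-r_i+q_i,\\
\wh\chi^{\,j}_{j-1}&=\chi^j_{j-1}+r-r_{j-1}+q'_j .
\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
Lemma \ref{bracket} and induction give $\hV^{(i)}=\CV^{(i)}+\Gam$. This proves
the splitting and the first formula.

The lemma also shows that $\Gam\subset\ch\hV^{(i)}$, and that $X\in\CV^{(i)}$ lies
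in $\ch\hV^{(i)}$ exactly when $\delta_i(X,\cdot)$ takes values in
$(\CV^{(i)}+\Gam)/\CV^{(i)}$. Its values always lie in $\CV^{(i+1)}/\CV^{(i)}$, and
$\CV^{(i+1)}\cap(\CV^{(i)}+\Gam)=\CV^{(i)}+\Gam_{i+1}$. So for $X\in\CV^{(i)}$,
\begin{equation}\label{criterion}
X\in\ch\hV^{(i)}\iff\pi_iX\in\CK_i .
\end{equation}

Fix a point and $h\le i$, and let $L=\CV^{(h)}\cap\ch\hV^{(i)}$. By
\eqref{criterion}, $\pi_i$ maps $L$ onto $\CK_i\cap\pi_i\CV^{(h)}$ with kernel
$\CV^{(h)}\cap\ch\CV^{(i)}$. Since $\Gam\subset\ch\hV^{(i)}$, we also have
$L+\Gam=\hV^{(h)}\cap\ch\hV^{(i)}$ and $L\cap\Gam=\Gam_h$. Comparing the two
resulting values of $\dim L$ gives
\[
\dim\big(\hV^{(h)}\cap\ch\hV^{(i)}\big)-r+r_h
=\dim\big(\CV^{(h)}\cap\ch\CV^{(i)}\big)+\dim\big(\CK_i\cap\pi_i\CV^{(h)}\big).
\]
The cases $h=i$ and $h=i-1$ are the other two formulas.
\end{proof}

\begin{rem}\label{printed}
The last two formulas are printed in \cite{KV25} with $p_i$ and $p'_j$ in place
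of $r_i$ and $r_{j-1}$. By Theorem \ref{main}, they hold as printed if and only if
$\Gam_i\subset\ch\CV^{(i)}$ and $\Gam_{j-1}\subset\ch\CV^{(j)}$, respectively. Both
inclusions fail in Section \ref{example}.

The discrepancy arises because $\CK_i$ already contains symmetry directions. Since
$\Gam_h\subset L$, the space $\CK_i$ contains $\pi_i\Gam_i$, of dimension
$r_i-p_i$. Likewise $\CK_j\cap\pi_j\CV^{(j-1)}$ contains $\pi_j\Gam_{j-1}$, of
dimension $r_{j-1}-p'_j$. If $\bar q_i$ and $\bar q'_j$ denote the ranks taken
modulo these subspaces, then \eqref{types} takes the printed form in all cases:
\[
\wh\chi^{\,i}=\chi^i+r-p_i+\bar q_i,\qquad
\wh\chi^{\,j}_{j-1}=\chi^j_{j-1}+r-p'_j+\bar q'_j .
\]
The further assumptions in \cite{KV25}, namely $\ell$-transversality, $k>1$ and
$\wh m_i<\dim M$, are not needed.
\end{rem}

\begin{cor}\label{signature}
Put $\wh\Delta_i=\Delta_i-(r_i-r_{i-1})$. A Brunovsk\'y chart for $\CV/G$, if one
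exists, has $\wh\Delta_i-\wh\Delta_{i+1}$ chains of length $i\ge1$. It is proper
if $\Delta_1=m_0-1$ and the action is strongly transverse.
\end{cor}

\begin{proof}
By Theorem \ref{main}, $(\CV/G)^{(i)}$ has rank $m_i-r_i$. Now use \eqref{flag},
noting that $r_0=r_1=0$ for a strongly transverse action.
\end{proof}

\section{Tests for Linearizable Quotients}\label{tests}

\begin{lem}\label{normal}
Let $\CV$ be bracket generating with $m_i$ constant, and let $\tau$ be a function
with $d\tau|_\CV$ nowhere zero. Then $\CV$ has a Brunovsk\'y chart with
independent variable $\tau$ about each point if and only if
$\CB_i=\CV^{(i)}\cap\ker d\tau$ is integrable for $0\le i<k$.
\end{lem}

\begin{proof}
Necessity is \eqref{flag}. For sufficiency, choose a section $T$ of $\CV$ with
$T\tau=1$. Put $\CV^{(-1)}=\spn\{T\}$, $\CB_{-1}=0$ and $I_i=\ann\CV^{(i)}$. For a
function $f$ let $\theta_f=df-(Tf)\,d\tau$, so that $\Lie_T\theta_f=\theta_{Tf}$.
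We need two facts.

(a) \emph{Each $I_i$ is spanned by forms $\theta_f$.} If $f$ is a first integral
of $\CB_i$, then $\theta_f$ is a section of $I_i$. By the Frobenius theorem any
$\omega\in I_i$ equals $\sum c_\nu\,df_\nu$ for such first integrals, and
$\omega(T)=0$ gives $\omega=\sum c_\nu\theta_{f_\nu}$.

(b) \emph{For $i\ge0$, $\Lie_T$ induces an injective bundle map
$I_i/I_{i+1}\to I_{i-1}/I_i$.} For sections $\omega$ of $I_i$ and $Y$ of
$\CV^{(i)}$ we have $(\Lie_T\omega)(Y)=-\omega([T,Y])$. This is pointwise linear
in $\omega$ and vanishes for $Y$ in $\CV^{(i-1)}$. Since $\CB_i$ is integrable,
$\CV^{(i+1)}=\CV^{(i)}+[T,\CV^{(i)}]$. So at a given point the expression vanishes
for all $Y$ exactly when $\omega$ lies in $I_{i+1}$ there.

Now let $i$ descend from $k$ to $0$, beginning with the empty frame of
$I_k/I_{k+1}=0$. Given a frame of $I_i/I_{i+1}$ made of forms $\theta_f$, the
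forms $\theta_{Tf}$ are independent in $I_{i-1}/I_i$ by (b). By (a) we can
complete them to a local frame with further forms $\theta_{z^a}$. For each new
function $z^a$ put $k_a=i$ and $z^a_s=T^sz^a$.

At the end, the forms $\theta_{z^a_s}$ with $0\le s\le k_a$ frame $I_{-1}$.
Together with $d\tau$ they form a coframe, so $(\tau,z^a_s)$ is a coordinate
system. Those with $s<k_a$ frame $I_0$ and equal $dz^a_s-z^a_{s+1}\,d\tau$.
\end{proof}

\begin{thm}[{cf.\ \cite[Theorem 15]{KV25}}]\label{test}
Let $\CV$ and $G$ be as in Theorem \ref{main}. Let $\tau$ be an invariant
function with $d\tau|_\CV$ nowhere zero, and put $\CB_i=\CV^{(i)}\cap\ker d\tau$.
The following are equivalent.
\begin{enumerate}
\item $\CV/G$ has a Brunovsk\'y chart with independent variable $\tau$ about each
point.
\item $\hV^{(i)}\cap\ker d\tau$ is integrable for $0\le i<\hk$.
\item $[\CB_i,\CB_i]\subset\CB_i+\Gam$ for $0\le i<\hk$.
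\end{enumerate}
If $\CV$ is a control system, $G$ is control admissible and $\tau=t$, they hold if
and only if $\CV/G$ is static feedback linearizable.
\end{thm}

\begin{proof}
The bundle in (2) is the preimage of $(\CV/G)^{(i)}\cap\ker d\tau$, so (1) and (2)
are equivalent by Lemma \ref{normal}. It equals $\CB_i+\Gam$, because
$\Gam\subset\ker d\tau$. Since $\CB_i$ is invariant, (2) and (3) are equivalent by
Lemma \ref{bracket}. In the control admissible case the charts are proper by
Corollary \ref{signature}.
\end{proof}

The independent variable need not be given in advance.

\begin{cor}\label{nested}
Let $\hk\ge1$ and let $\Gam\subset\CE_0\subset\dots\subset\CE_{\hk-1}$ be
integrable sub-bundles, with $\CE_i$ of corank one in $\hV^{(i)}$. If
$\CV\not\subset\CE_{\hk-1}$ at a point $P$, then $\CV/G$ has a Brunovsk\'y chart
about $\pi(P)$.
\end{cor}

\begin{proof}
Near $P$, choose a first integral $\sigma$ of $\CE_{\hk-1}$ with
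$d\sigma|_\CV\ne0$. It is invariant. The bundle $\hV^{(i)}\cap\ker d\sigma$
contains $\CE_i$ and has the same rank, so condition (2) of Theorem \ref{test}
holds for $\sigma$.
\end{proof}

\begin{cor}[{cf.\ \cite[Theorem 8]{KV25}}]\label{sufficient}
Suppose that $\ch\hV^{(j)}_{j-1}$ is integrable and of corank one in
$\hV^{(j-1)}$ for $1\le j<\hk$, and that $\hV^{(\hk-1)}$ contains an integrable
sub-bundle $\CE_{\hk-1}$ of corank one. Then $\CV/G$ has Brunovsk\'y charts about
the points of a dense open set.
\end{cor}

\begin{proof}
Put $\CE_{j-1}=\ch\hV^{(j)}_{j-1}$ for $1\le j<\hk$. For $i<\hk$, a vector of
$\ch\hV^{(i)}$ outside $\CE_i$ would force the structure tensor of $\hV^{(i)}$ to
vanish at its base point, contrary to $\wh m_{i+1}>\wh m_i$. So
$\ch\hV^{(i)}\subset\CE_i$, and hence
$\Gam\subset\CE_0\subset\dots\subset\CE_{\hk-1}$. Since $\CV$ is bracket
generating, it is not contained in $\CE_{\hk-1}$ on any nonempty open set. Apply
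Corollary \ref{nested}.
\end{proof}

\begin{rem}
If $\wh\Delta_{\hk}>1$, the integrable resolvent bundle assumed in \cite{KV25}
serves as $\CE_{\hk-1}$. If $\wh\Delta_{\hk}=1$, no such hypothesis is made there,
but one is needed. Take
\[
\dot x_a=u_a\quad(a=1,2,3),\qquad \dot y=x_3+x_1u_2,\qquad \dot w=x_2,
\]
with $G$ the translations of $w$. Then $\hk=2$ and $\hV^{(1)}=\ker\omega$, where
$\omega=dy-x_3\,dt-x_1\,dx_2$. The bundle
$\ch\hV^{(1)}_0=\spn\{\partial_{u_a},\partial_w\}$ is integrable and of corank one
in $\hV$. However, $\omega\wedge(d\omega)^2$ is nowhere zero, so $\omega$ is
nowhere locally a multiple of a form $dz_0-z_1\,d\tau$. Thus $\CV/G$ has no
Brunovsk\'y chart.
\end{rem}

\section{Reduction of Linearizable Systems}\label{linearizable}

\begin{thm}[{cf.\ \cite[Theorem 10]{KV25}}]\label{inherit}
Let $\CV$ be a static feedback linearizable control system and let $G$ be control
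admissible. Then $\CV/G$ is static feedback linearizable about $\pi(P)$ for every
point $P$ near which the $r_i$ are constant.
\end{thm}

\begin{proof}
By \eqref{flag} with $\tau=t$ we have $[\CB_i,\CB_i]\subset\CB_i$. So condition (3)
of Theorem \ref{test} holds.
\end{proof}

\begin{rem}\label{jump}
The rank condition cannot be dropped. For $\ddot y=u$, $\dddot z=v$, the control
admissible generator $\partial_y+t\partial_z+\partial_{\dot z}$ lies in $\CV^{(2)}$
exactly where $t=0$. The second derived bundle of the quotient loses rank there,
which \eqref{flag} does not allow in a Brunovsk\'y chart.
\end{rem}

If arbitrary local diffeomorphisms are allowed, the group need not fix the
independent variable.

\begin{thm}[{cf.\ \cite[Theorems 11, 12]{KV25}}]\label{general}
Suppose $\CV$ has derived length $k>1$ and a proper Brunovsk\'y chart about $P$.
Let $G$ be a strongly transverse symmetry group with $r_i$ constant. Then $\CV/G$
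has a proper Brunovsk\'y chart about $\pi(P)$, with the chain lengths given in
Corollary \ref{signature}. Moreover, $\Gam_i$ is integrable near $P$ for $i<\hk$.
\end{thm}

\begin{proof}
We use the notation of \eqref{flag}, and first show that $\CB_i$ is invariant for
$i<\hk$. Let $Z$ be a generator and put $\xi=Z\tau$. For a section $Y$ of $\CB_i$
we have $[Z,Y]\in\CV^{(i)}$ and $[Z,Y]\tau=-Y\xi$. So it suffices to show that
$d\xi$ annihilates $\CB_{\hk-1}$.

The forms $\theta^a=dz^a_0-z^a_1\,d\tau$ with $k_a=k$ span $\ann\CV^{(k-1)}$. By
invariance, $\Lie_Z\theta^a$ also annihilates $\CV^{(k-1)}$. On each leaf of
$\CB_{k-1}$ this reads
\begin{equation}\label{leaf}
d(Zz^a_0)=z^a_1\,d\xi,\qquad\text{whence}\qquad dz^a_1\wedge d\xi=0 .
\end{equation}
On the leaf these $dz^a_1$ are independent and annihilate $\CB_{k-2}$. So $d\xi$
annihilates $\CB_{k-2}$, which suffices if $\hk<k$. It annihilates $\CB_{k-1}$ if
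at least two chains have length $k$. In the remaining case $\hk=k$ and
$\CV^{(k-1)}=\ker\theta^a$ has corank one, so it contains $\Gam$. Then
$Zz^a_0=z^a_1\xi$, and \eqref{leaf} gives $\xi=0$.

For $i<\hk$, the sections of $\CB_i$ and the generators therefore span
$\CE_i=\CB_i+\Gam$ and have their brackets in $\CE_i$. If $T$ lay in $\CE_i$ at some
point, these fields would span $\hV^{(i)}$ there. Its structure tensor would then
vanish at that point, contrary to $\wh m_{i+1}>\wh m_i$. So $T\notin\CE_i$
everywhere. Hence $\CE_i$ is an integrable sub-bundle of corank one in $\hV^{(i)}$,
and $\Gam_i=\Gam\cap\CB_i$ is integrable. Corollaries \ref{nested} and
\ref{signature} give the chart.
\end{proof}

In \cite{KV25} the hypothesis is that $\CV$ is a Goursat bundle. This agrees with
ours at generic points, since a Goursat bundle with $k>1$ has proper Brunovsk\'y
charts on a dense open set \cite{Vas06}.

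\section{Extended Example: The Correction Term}\label{example}

On the set $z_1\ne0$, consider the system with controls $u,v$ given by
\[
\begin{gathered}
\dot x=u,\qquad \dot z_0=z_1,\quad \dot z_1=z_2,\quad \dot z_2=z_3,\quad \dot z_3=v,\\
\dot y_1=x,\qquad \dot y_2=xz_0,\qquad \dot y_3=xz_1 .
\end{gathered}
\]
Let $G=\mathbb R^3$ translate the variables $y_a$. Write $T$ for the field
$\partial_t+f^i\partial_{x^i}$ of the system, and put
\[
\begin{gathered}
\CS=\spn\{\partial_u,\partial_v,\partial_x,\partial_{z_3}\},\\
A=\partial_{y_1}+z_0\partial_{y_2}+z_1\partial_{y_3},\qquad
A'=[T,A]=z_1\partial_{y_2}+z_2\partial_{y_3}.
\end{gathered}
\]
The derived flag is
\[
\begin{aligned}
\CV^{(1)}&=\spn\{T\}\oplus\CS, &\qquad
\CV^{(2)}&=\CV^{(1)}\oplus\spn\{\partial_{z_2},A\},\\
\CV^{(3)}&=\CV^{(2)}\oplus\spn\{\partial_{z_1},A'\}, &
\CV^{(4)}&=TM .
\end{aligned}
\]
So $\Gam_1=0$ and $\Gam_2=\spn\{A\}$, and the action is control admissible.

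On the displayed frame of $\CV^{(2)}$, the only nonzero values of $\delta_2$, up to
skew-symmetry, are $\delta_2(T,A)=A'$ and
$\delta_2(\partial_{z_2},T)=\partial_{z_1}$. Hence $\ch\CV^{(2)}=\CS$, and $\CK_2$ is
spanned by the class of $A$.

The classes of $\partial_{z_0}$ and $\partial_{y_3}$ frame $TM/\CV^{(3)}$. Among pairs
from the frame of $\CV^{(3)}$, only $\partial_{z_1},T$ has a bracket with a
$\partial_{z_0}$ component. So $\CK_3$ is spanned by the classes of
$\partial_{z_2}$, $A$ and $A'$. Since
$[\partial_{z_2},A']=[\partial_{z_1},A]=\partial_{y_3}$, pairing in turn with
$\partial_{z_2}$, $A'$ and $\partial_{z_1}$ shows that no nonzero combination of these
three fields is Cauchy. Hence $\ch\CV^{(3)}=\CS$. Altogether,
\[
r=3,\quad r_2=1,\quad \chi^2=\chi^3_2=4,\quad p_2=p'_3=0,\quad q_2=1,\quad q'_3=2 .
\]

Theorem \ref{main} gives $\wh\chi^{\,2}=7$ and $\wh\chi^{\,3}_2=8$, while the printed
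formulas of Remark \ref{printed} give $8$ and $9$. A direct check confirms the
former values. The quotient is $\dot x=u$, $z_0^{(4)}=v$, so
\[
\ch\hV^{(2)}=\CS\oplus\Gam,\qquad
\ch\hV^{(3)}_2=\CS\oplus\spn\{\partial_{z_2}\}\oplus\Gam .
\]

\section{An Open Question}

Our results give no normal form at points where the transverse ranks jump, such
as those in Remark \ref{jump}. The extended Kumpera--Ruiz forms of \cite{PR01} do
not cover these points, because their derived flags have constant rank. Which
local models occur at such points for the quotient of a Brunovsk\'y normal form?

\end{document}
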